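# How precisely do minimax risks for a location parameter determine the prices of large samples?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A vendor sells data from several independent sources, and a bundle of sources is valued at the reciprocal of its minimax mean square error for a common location parameter. Prices compatible with these values are known to exist. We ask how much freedom there is in choosing them when each source supplies $n$ i.i.d. observations from a density with finite variance and finite Fisher information. If the square roots of all the densities have two derivatives in $L^2$, the recentered set of prices converges to an explicit polytope. Otherwise its diameter tends to infinity. We also find, for every such non-Gaussian density, the exact order of the amount by which the Pitman estimator misses the Cramér–Rao bound.**

## I. Introduction

Two data sets can be worth more together than apart. A vendor who must attach a price to each then has to decide which of them gets credit for the surplus, and the larger the surplus, the more the prices may depend on that decision.

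Madiman, Barron, Kagan and Yu [1] proposed a model in which this can be made precise. Customers want to estimate a location parameter, and they value a bundle of data at the reciprocal of its minimax risk. The vendor must charge exactly this value for the full collection, and at least this value for every other bundle. It is shown in [1] that such prices exist. It is also shown there, by passing to Fisher information, that the surplus is $o(n)$ for samples of size $n$.

That leaves a wide range of possibilities. Is the vendor's freedom worth a few observations, however large the samples are? Or can it be worth almost a fixed fraction of the data? For i.i.d. samples with finite variance and finite Fisher information we show that both occur, and we give a necessary and sufficient condition for the first. The main step is a two-sided estimate for the risk of the Pitman estimator that needs no further regularity.

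Section II states the results. Sections III and IV collect facts about the Pitman estimator and the score function, and Sections V–VII give the proofs. Section VIII compares the results with earlier work.

## II. Main Results

We use the i.i.d. case of the model of [1]. The following assumptions are in force throughout.

1) There are $N\ge2$ independent sources. Source $i\in[N]$ supplies $n$ i.i.d. observations with density $f_i(x-\theta)$, where $f_i$ is known and $\theta\in\mathbb R$ is not.
2) Each $f_i$ has finite variance and finite Fisher information $I_i$. Thus $\psi_i=\sqrt{f_i}$ lies in the Sobolev space $H^1(\mathbb R)$, and $I_i=4\int\psi_i'^2$. The score is $\rho_i=-f_i'/f_i$ on the open set $U_i=\{f_i>0\}$, and $0$ elsewhere.
3) A nonempty bundle $\mathbf s\subset[N]$ has value $v_n(\mathbf s)=1/R_n(\mathbf s)$, where $R_n(\mathbf s)$ is the minimax mean square error for estimating $\theta$ from its data.

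A price vector $P\in\mathbb R^N$ is *admissible* if

$$\sum_{i\in[N]}P_i=v_n([N]),\qquad \sum_{i\in\mathbf s}P_i\ge v_n(\mathbf s)\quad\text{for all }\mathbf s. \tag{1}$$

Let $\mathcal P_n$ be the set of admissible vectors, which is nonempty by [1]. Its diameter $W_n$ in the maximum norm measures the vendor's freedom.

Put $I(\mathbf s)=\sum_{i\in\mathbf s}I_i$. Define the *deficit* of a bundle and the *surplus* by

$$D_n(\mathbf s)=nI(\mathbf s)-v_n(\mathbf s),\qquad \Gamma_n=v_n([N])-\sum_i v_n(\{i\}).$$

Deficits are nonnegative by the Cramér–Rao inequality. Since $0\le P_i-v_n(\{i\})\le\Gamma_n$ on $\mathcal P_n$,

$$W_n\le\Gamma_n\le\sum_iD_n(\{i\}). \tag{2}$$

We measure the roughness of a source by

$$\Phi_i(m)=\int\min(\xi^4,m\xi^2)\,|\hat\psi_i(\xi)|^2\,d\xi,\qquad m\ge1,$$

where $\hat\psi_i$ is the unitary Fourier transform, and we put $\Phi_{\mathbf s}=\sum_{i\in\mathbf s}\Phi_i$. The function $\Phi_i$ is positive, nondecreasing and $o(m)$. It is bounded exactly when $\psi_i\in H^2(\mathbb R)$.

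Positive constants $c,C$ may depend on $N$ and the densities. We write $a_n\asymp b_n$ if $cb_n\le a_n\le Cb_n$ for all large $n$.

*Theorem 1:* [Order of the Deficit] If $\mathbf s$ contains a non-Gaussian source, then

$$D_n(\mathbf s)\asymp\Phi_{\mathbf s}(n).$$

If some source is non-Gaussian, then $\sum_i|P_i-nI_i|\asymp\Phi_{[N]}(n)$ uniformly over $P\in\mathcal P_n$.

Bundles of Gaussian sources have zero deficit. For a single non-Gaussian source, Theorem 1 says that the variance of the Pitman estimator exceeds $1/(nI_i)$ by an amount of exact order $\Phi_i(n)/n^2$.

For functions $w_i\in L^2(f_i)$, with moments taken under $f_i$, define

$$Q_{\mathbf s}(w)=\frac{\sum_{i\in\mathbf s}\operatorname{var}w_i}{I(\mathbf s)}-\frac{\big(\sum_{i\in\mathbf s}E[w_i\rho_i]\big)^2}{2I(\mathbf s)^2}.$$

By the Cauchy–Schwarz inequality,

$$Q_{\mathbf s}(w)\ge\frac{\sum_{i\in\mathbf s}\operatorname{var}w_i}{2I(\mathbf s)}. \tag{3}$$

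If $\psi_i\in H^2$, then $\rho_i'\in L^2(f_i)$ by Lemma 3 below. When this holds for all $i\in\mathbf s$, we set $\kappa(\mathbf s)=Q_{\mathbf s}(\rho')$.

*Theorem 2:* [Price Dichotomy]

(a) If $\psi_i\in H^2$ for every $i$, then $D_n(\mathbf s)\to\kappa(\mathbf s)$ for every $\mathbf s$. Moreover, $n(I_1,\dots,I_N)-\mathcal P_n$ converges in Hausdorff distance to the nonempty polytope

$$\Big\{q:\ \sum_{i\in[N]}q_i=\kappa([N]),\quad \sum_{i\in\mathbf s}q_i\le\kappa(\mathbf s)\ \text{ for all }\mathbf s\Big\}.$$

(b) If $\psi_i\notin H^2$ for some $i$, then the length of the interval $\{P_i:P\in\mathcal P_n\}$ tends to infinity. In particular, $W_n\to\infty$ and $\Gamma_n\to\infty$.

When the sources share a density, we can also say how fast the freedom grows.

*Theorem 3:* [Identical Sources] Suppose $f_i=f$ for all $i$, and write $\Phi=\Phi_1$.

(a) If $\Phi(n)\asymp n^\gamma\ell(n)\to\infty$, with $0\le\gamma<1$ and $\ell$ slowly varying, then $W_n\asymp\Gamma_n\asymp\Phi(n)$.

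(b) For $0<\gamma<1$, we have $\Gamma_n=O(n^\gamma)$ if and only if $\sqrt f$ lies in the Besov space $B^{2-\gamma}_{2,\infty}$.

(c) For every positive sequence $\varepsilon_n\to0$, there is an $f$ with finite variance and finite Fisher information for which $W_n\ge\varepsilon_nn$ infinitely often.

For example, identical Laplace sources have $|\hat\psi|^2\propto(\frac14+\xi^2)^{-2}$, so $W_n\asymp\sqrt n$. Identical gamma sources of shape $p>2$ have $|\hat\psi|^2\propto(\frac14+\xi^2)^{-(p+1)/2}$. For them $W_n\asymp n^{2-p/2}$ if $p<4$, $W_n\asymp\log n$ if $p=4$, and $W_n$ converges if $p>4$.

Part (c) shows that the bound $o(n)$ of [1, Theorem 3] cannot be improved in this class. That bound does need a hypothesis such as finite Fisher information, which is implicit in its proof: standard exponential sources have $v_n(\mathbf s)=n^2|\mathbf s|^2$.

## III. Preliminaries on the Pitman estimator

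Fix a bundle and list its observations as $X=(X_j)$. The letters $j,k$ label observations, and $f_j,\rho_j$, etc. refer to the source of $X_j$. Expectations are taken at $\theta=0$. We write $\|H\|^2=EH^2$, also for functions of one observation, and $\|\cdot\|_2$ for the Lebesgue $L^2$ norm. Let $S=\sum_j\rho_j(X_j)$ and $J=\|S\|^2$.

Say that a statistic $H$ has *slope* $\lambda$ if $H(x+h\mathbf 1)=H(x)+\lambda h$ for all $x$ and $h$. Slope $0$ is invariance and slope $1$ is equivariance. Let $\mathcal E$ be the linear space of square integrable statistics that have a slope. The $L^2$ distance to $\mathcal E$ is a seminorm $d$, which vanishes on constants.

Let $\mathcal G$ be the $\sigma$-algebra generated by the differences $X_j-X_k$. The Pitman estimator is

$$t=T-E(T\mid\mathcal G) \tag{4}$$

for any equivariant $T\in L^2$. It is orthogonal to all invariant statistics in $L^2$, and $\|t\|^2$ is the minimax risk $R$ [2], [3]. Put $u=t/R$.

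If $H\in\mathcal E$ has slope $\lambda$, and $w$ is a bounded $C^1$ function with bounded derivatives, then

$$E[H(Sw-\partial w)]=\lambda Ew,\qquad \partial=\textstyle\sum_j\partial/\partial x_j. \tag{5}$$

Indeed, let $p$ be the joint density. On almost every line parallel to $\mathbf 1$, the function $Hwp$ and its derivative $(\lambda w+H\partial w-HwS)p$ are integrable, so the derivative integrates to zero. As the argument works line by line, it also gives $E(tS\mid\mathcal G)=1$.

Taking $w=1$ gives $E[HS]=\lambda$. Also $E[Hu]=\lambda$, because $H-\lambda t$ is invariant. Hence $u$ is the projection of $S$ onto $\mathcal E$, and

$$J-\frac1R=\|S-u\|^2=d(S)^2,\qquad \|t-S/J\|^2=R-\frac1J. \tag{6}$$

We also need an estimator with light tails. Take the $n$ observations of one source, let $b(x)=\tanh x-E\tanh X_j$, and let $\tau$ be the unique root of $\sum_jb(X_j-\tau)=0$. It is equivariant.

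*Lemma 1:* There is $c_0>0$ such that, for $0\le h\le1$ and $\eta>0$,

$$\mathbf 1\{\tau\ge h\}\le L:=\prod_je^{\eta b(X_j-h)},\qquad EL\le e^{-c_0n\eta h+n\eta^2/2}, \tag{7}$$

with the analogous bound for $\tau\le-h$. For each $p\ge1$, as $n\to\infty$,

$$E\big[|\tau|^p;|\tau|>1\big]=O(e^{-cn}),\qquad E|t|^p=O(n^{-p/2}). \tag{8}$$

The last bound also holds if one observation is deleted from the bundle.

*Proof:* The event $\tau\ge h$ is the event $\sum_jb(X_j-h)\ge0$. The function $h\mapsto Eb(X_j-h)$ vanishes at $0$ and has a continuous negative derivative, so it is at most $-c_0h$ on $[0,1]$. Since the range of $b$ has length $2$, Hoeffding's lemma gives (7). Taking $\eta=c_0h$ gives $\Pr(\tau\ge h)\le e^{-c_0^2nh^2/2}$ for $h\le1$.

Fix $x_0$ with $b(-x_0)<0$. If $\tau\ge h$, at least a fixed fraction $\epsilon$ of the observations exceed $h-x_0$. By Chebyshev's inequality this has probability at most $2^n(C/h^2)^{\epsilon n}\le h^{-\epsilon n}$, once $h$ exceeds a constant. The left tail is treated in the same way.

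These bounds give the first part of (8), and also $E|\tau|^p=O(n^{-p/2})$. By (4), $E|t|^p\le2^pE|\tau|^p$. After a deletion, use $n-1$ observations to define $\tau$. ∎

## IV. Approximating the score

In this section we consider one source and drop its index. We show that $\Phi$ measures how well $\rho$ can be approximated by functions with a small derivative. The fourth-power integration by parts used in both lemmas is a known device; compare [4], [5].

Let $\mathcal A$ be the class of $g\in L^2(f)$ that are locally absolutely continuous on $U$, with $g'\in L^2(f)$. Then

$$E[\rho g]=Eg'\qquad(g\in\mathcal A). \tag{9}$$

For bounded $g$ this holds because $gf$ vanishes at the ends of each component of $U$. The general case follows by truncation. Recall also that $\psi'=0$ almost everywhere outside $U$.

*Lemma 2:* For all $g\in\mathcal A$ and $m\ge1$,

$$\Phi(m)\le C\big(m\|\rho-g\|^2+\operatorname{var}g'+1\big).$$

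In particular, $\rho\in\mathcal A$ implies $\psi\in H^2$.

*Proof:* Put $K=m\|\rho-g\|^2+\|g'\|^2$. By (9), $(Eg')^2\le2I^2+2I\|\rho-g\|^2$, so it suffices to prove $\Phi(m)\le21K$.

Let $\tilde g$ be $g$ truncated at $\pm\sqrt m$, and put $M=\|\tilde g^2\|$. By (9),

$$M^2\le E[g\tilde g^3]=3E[\tilde g^2\tilde g']+E[(g-\rho)\tilde g^3]\le4M\sqrt K,$$

so $M\le4\sqrt K$. The remainder $e=g-\tilde g$ has derivative $g'\mathbf 1\{|g|>\sqrt m\}$, and $\Pr(|g|>\sqrt m)\le M^2/m^2$. Hence

$$\|e\|^2\le E[ge]=Ee'+E[(g-\rho)e]\le4K/m+\sqrt{K/m}\,\|e\|.$$

This gives $\|e\|\le3\sqrt{K/m}$, and so $\|\rho-\tilde g\|\le4\sqrt{K/m}$.

Let $z=-\tilde g\psi/2$ on $U$ and $z=0$ elsewhere. On $U$,

$$z'=\big(-\tfrac12\tilde g'+\tfrac14\tilde g^2+\tfrac14\tilde g(\rho-\tilde g)\big)\psi .$$

Since $z$ vanishes at the ends of each component of $U$, it belongs to $H^1(\mathbb R)$. The bounds above give $\|z'\|_2\le\frac52\sqrt K$ and $\|\psi'-z\|_2\le2\sqrt{K/m}$. By Plancherel's theorem,

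$$\Phi(m)=\int\min(\xi^2,m)\,|\widehat{\psi'}|^2\le2\|z'\|_2^2+2m\|\psi'-z\|_2^2\le21K.\qquad∎$$

For the reverse direction we smooth $\psi$. Let

$$k_n(x)=\frac{\sqrt n}{\pi}\operatorname{sech}(\sqrt n\,x),\qquad \phi=k_n*\psi,\qquad r_n=-2\phi'/\phi.$$

Write $\psi_h=\psi(\cdot+h)$, and similarly $\phi_h$. Since $\|w\psi_h\|_2^2=Ew(X_j-h)^2$, the seminorm

$$[w]_n=\sup_{h\in\mathbb R}e^{-|h|\sqrt n}\,\|w\psi_h\|_2$$

controls second moments under shifts.

*Lemma 3:* We have $|r_n'|\le4n$ and

$$n\|\rho-r_n\|^2+[r_n']_n^2\le C\Phi(n). \tag{10}$$

If $\psi\in H^2$, then $\rho\in\mathcal A$ and, for every bounded $w$,

$$n\|\rho-r_n\|^2\to0,\qquad\limsup_n\,[r_n'-w]_n\le\|\rho'-w\|. \tag{11}$$

*Proof:* The kernel satisfies $|k_n'|\le\sqrt n\,k_n$ and $|k_n''|\le nk_n$. Hence $|r_n|\le2\sqrt n$, $|r_n'|\le4n$ and $\phi_h\le e^{|h|\sqrt n}\phi$. Convolution with $k_n$ has Fourier multiplier $\operatorname{sech}(\pi\xi/(2\sqrt n))$, so

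$$\|\phi''\|_2^2+n\|\phi'-\psi'\|_2^2+n^2\|\phi-\psi\|_2^2\le C\Phi(n).$$

Integrating $(\phi'^3/\phi)'=3\phi'^2\phi''/\phi-\phi'^4/\phi^2$ and applying Cauchy–Schwarz gives $\|\phi'^2/\phi\|_2\le3\|\phi''\|_2$. As $r_n'\phi=2\phi'^2/\phi-2\phi''$, we get $\|r_n'\phi\|_2\le8\|\phi''\|_2$. Now (10) follows from the two relations

$$(\rho-r_n)\psi=2(\phi'-\psi')-r_n(\psi-\phi), \tag{12}$$

$$[r_n'-w]_n\le\|(r_n'-w)\phi\|_2+\sup_he^{-|h|\sqrt n}\|(r_n'-w)(\psi_h-\phi_h)\|_2, \tag{13}$$

the second being used with $w=0$.

Suppose $\psi\in H^2$. Then $\psi'=0$ outside $U$, and so $\psi''=0$ almost everywhere outside $U$. By Fatou's lemma, $\chi=\mathbf 1_U\psi'^2/\psi$ lies in $L^2$. Since $\rho'\psi=2\chi-2\psi''$ on $U$, we have $\rho\in\mathcal A$.

By Cauchy–Schwarz, $0\le\phi'^2/\phi\le k_n*\chi$. The upper bound tends to $\chi$ both almost everywhere and in $L^2$, and $\phi'^2/\phi\to\chi$ pointwise on $U$. Therefore $\phi'^2/\phi\to\chi$ in $L^2$, and the first term on the right of (13) tends to $\|\rho'-w\|$.

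Dominated convergence on the Fourier side gives $\sqrt n\|\phi'-\psi'\|_2\to0$ and $n(\phi-\psi)\to(\pi^2/8)\psi''$ in $L^2$. The functions $r_n/\sqrt n$ and $(r_n'-w)/n$ are uniformly bounded and tend to zero almost everywhere on $U$. Their products with $\psi''$ therefore tend to zero in $L^2$. By (12), this proves the first part of (11). It also shows that, uniformly in $h$,

$$\|(r_n'-w)(\psi_h-\phi_h)\|_2\le o(1)+C\|\psi_h''-\psi''\|_2 .$$

Translation is continuous in $L^2$, so the last term of (13) tends to zero. ∎

## V. Roughness forces a deficit

Consider the ANOVA decomposition [6] of $u$ over the individual observations:

$$u=\sum_ju_j(X_j)+\sum_{j<k}u_{jk}(X_j,X_k)+\cdots .$$

The terms are orthogonal, and each has mean zero in each of its arguments. By symmetry $u_j$ depends only on the source $i$ of $X_j$, and we call it $g_i$.

The next lemma shows that equivariance ties the derivatives of the main effects $g_i$ to the pairwise interactions. Recovering the derivative of a projection by integrating against a score is an idea used by Johnson and Barron [7] for sums of independent variables.

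*Lemma 4:* Each $g_i$ lies in the class $\mathcal A$ of its source, and $\sum_{j<k}\|u_{jk}\|^2\ge Q_{\mathbf s}(g')$. Consequently, for every $n$,

$$D_n(\mathbf s)\ge n\sum_{i\in\mathbf s}\|\rho_i-g_i\|^2+Q_{\mathbf s}(g'). \tag{14}$$

*Proof:* Set $u_{kj}(y,x)=u_{jk}(x,y)$ and

$$z_j(x)=\sum_{k\ne j}E[u_{jk}(x,X_k)\rho_k(X_k)].$$

This is a centered function in $L^2(f_j)$. Apply (5) with $H=u$ and $w=a(X_j)$, where $a\in C_c^\infty(U_j)$. The result is

$$\int u_j(\rho_ja-a')f_j=\int a\,(c_j-z_j)f_j,\qquad c_j=\frac1R-\sum_{k\ne j}E[u_k\rho_k].$$

Thus $(u_jf_j)'=(c_j-z_j-\rho_ju_j)f_j$ in the sense of distributions on $U_j$. The right side is integrable, so $u_j$ has a locally absolutely continuous version on $U_j$, with $u_j'=c_j-z_j$.

Let $\mathbf K$ be the self-adjoint operator on $\bigoplus_jL^2(f_j)$ with off-diagonal kernels $u_{jk}$ and zero diagonal blocks. It maps $\boldsymbol\rho=(\rho_j)$ to $\mathbf z=(z_j)$. Write its matrix in an orthonormal basis that starts with $\boldsymbol\rho/\sqrt J$, and keep only the first row and column. This gives

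$$\sum_{j<k}\|u_{jk}\|^2=\tfrac12\|\mathbf K\|_{\rm HS}^2\ge\frac{\|\mathbf z\|^2}{J}-\frac{\langle\mathbf z,\boldsymbol\rho\rangle^2}{2J^2}=Q_{\mathbf s}(g').$$

Since $S$ has only main effects, (14) follows from (6). ∎

Combining (14), (3) and Lemma 2, we obtain

$$\Phi_{\mathbf s}(n)\le C\big(D_n(\mathbf s)+1\big). \tag{15}$$

## VI. Estimators that match the lower bound

By (6), an upper bound on the deficit amounts to approximating $S$ by an element of $\mathcal E$. We use the classical one-step correction of a preliminary estimator.

*Lemma 5:* Let $G=\sum_jg(X_j)$, summed over one source, where $g\in C^1(\mathbb R)$ may depend on $n$ and $\sup|g'|=O(n)$. Then

$$d(G)\le C[g']_n+o(1),$$

with $C$ independent of $g$.

*Proof:* Let $\lambda=nEg'$. The statistic $H=G(X-\tau\mathbf 1)+\lambda\tau$ belongs to $\mathcal E$, and

$$G-H=\int_0^\tau B(h)\,dh,\qquad B(h)=\sum_jg'(X_j-h)-\lambda. \tag{16}$$

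Since $|B|=O(n^2)$, the event $|\tau|>1$ contributes $o(1)$ to $\|G-H\|$, by (8). By Minkowski's inequality and (7), the event $0\le\tau\le1$ contributes at most

$$\int_0^1\big(E[LB(h)^2]\big)^{1/2}dh .$$

Take $\eta=4/(c_0\sqrt n)$, so that $EL\le Ce^{-4h\sqrt n}$, and put $\mu=[g']_ne^{h\sqrt n}$. Then $Eg'(X_j-h)^2\le\mu^2$, and

$$|Eg'(X_j-h)-Eg'(X_j)|\le\|\psi_h-\psi\|_2\,\|g'(\psi_h+\psi)\|_2\le\sqrt I\,h\mu .$$

After reweighting by $L/EL$, the observations are still i.i.d., and their density is multiplied by a factor between $e^{-2\eta}$ and $e^{2\eta}$. Under this law, $B(h)$ has variance at most $Cn\mu^2$ and mean at most $Cn(h+\eta)\mu$ in absolute value. Hence

$$\big(E[LB(h)^2]\big)^{1/2}\le C[g']_n\sqrt n\,(1+h\sqrt n)\,e^{-h\sqrt n}.$$

The integral of the right side is at most $C[g']_n$. The event $-1\le\tau\le0$ is handled in the same way. ∎

Replace each score in $S$ by its smoothed version $r_{i,n}$. This changes $d(S)$ by at most $\sum_i\sqrt n\|\rho_i-r_{i,n}\|$, because $d$ ignores constants. Lemma 5 and (10) then give

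$$D_n(\mathbf s)\le C\Phi_{\mathbf s}(n). \tag{17}$$

In particular $JR\to1$, and (6) yields

$$\|t-S/J\|=o(n^{-1/2}). \tag{18}$$

This remains true after deleting one observation, since the risk then lies between $R_n(\mathbf s)$ and $R_{n-1}(\mathbf s)$.

*Lemma 6:* If $\psi_i\in H^2$ for all $i\in\mathbf s$, then $D_n(\mathbf s)\to\kappa(\mathbf s)$.

*Proof:* By (17) the deficits are bounded. By (14), (3) and (9), $g_i\to\rho_i$ in $L^2(f_i)$ and $g_i'$ is bounded in $L^2(f_i)$. Testing against functions in $C_c^\infty(U_i)$ shows that $g_i'\to\rho_i'$ weakly. The continuous nonnegative quadratic form $Q_{\mathbf s}$ is weakly lower semicontinuous, so $\liminf D_n(\mathbf s)\ge\kappa(\mathbf s)$.

For the upper bound, fix $w_i\in C_c^\infty(\mathbb R)$ and let $G=\sum_j\int_0^{X_j}w_j$. Repeat the construction (16) over the whole bundle, with $t$ in place of $\tau$ and $\lambda=\sum_jEw_j$. Taylor's formula gives

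$$G-H=tB(0)-\tfrac12t^2\sum_jw_j'(X_j)+O(n|t|^3).$$

Let $V=\sum_i\operatorname{var}w_i$ and $\beta=\sum_iEw_i'=\sum_iE[w_i\rho_i]$. By (18), $(\sqrt n\,t,B(0)/\sqrt n)$ converges in law to a centered normal pair $(Z,Y)$ with

$$\operatorname{var}Z=1/I(\mathbf s),\qquad\operatorname{var}Y=V,\qquad\operatorname{cov}(Z,Y)=\beta/I(\mathbf s).$$

Moments converge too, by (8) and the boundedness of the $w_i$. Since $Y-\beta Z$ is independent of $Z$,

$$\limsup d(G)^2\le\operatorname{var}\big(ZY-\tfrac12\beta Z^2\big)=\frac{V-\beta^2/I(\mathbf s)}{I(\mathbf s)}+\frac{\beta^2}{2I(\mathbf s)^2}=Q_{\mathbf s}(w).$$

Apply Lemma 5 to the functions $r_{i,n}(x)-\int_0^xw_i$, and use (11). The triangle inequality for $d$ gives

$$\limsup d(S)\le Q_{\mathbf s}(w)^{1/2}+C\sum_i\|\rho_i'-w_i\|.$$

Now let $w_i\to\rho_i'$ in $L^2(f_i)$. ∎

*Proof of Theorem 1:* If $\Phi_{\mathbf s}$ is unbounded, (15) and (17) prove the first claim. If it is bounded, Lemma 6 applies, and we need only check that $\kappa(\mathbf s)>0$.

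Suppose $\kappa(\mathbf s)=0$. By (3), each $\rho_i'$ with $i\in\mathbf s$ is constant, so $\log f_i$ is a polynomial of degree at most two on each component of $U_i$. Then $f_i$ cannot tend to zero at a finite endpoint. Hence $U_i=\mathbb R$ and every source in $\mathbf s$ is Gaussian, contrary to the hypothesis.

For the second claim put $q_i=nI_i-P_i$. The conditions (1) become

$$\sum_{i\in[N]}q_i=D_n([N]),\qquad\sum_{i\in\mathbf s}q_i\le D_n(\mathbf s). \tag{19}$$

As $\sum_iq_i\ge0$, they imply $D_n([N])\le\sum_i|q_i|\le2\sum_iD_n(\{i\})$. The first claim and (17) finish the proof. ∎

*Proof of Theorem 2(a):* By Lemma 6, the right sides in (19) converge. The solution sets are nonempty and uniformly bounded, so the limiting system has a solution. By Hoffman's theorem [8], the nonempty solution sets of a linear system with a fixed matrix are Lipschitz in the right side, in Hausdorff distance. This proves the convergence. ∎

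## VII. Rough sources leave the vendor room

So far we have found how far the prices lie from $(nI_i)$. We now show that they can lie far from each other. The link is the interaction between sources. For the grand bundle $[N]$, let

$$u^\times=u-E(u\mid\text{source }1)-E(u\mid\text{sources }2,\dots,N).$$

*Lemma 7:* There are two admissible price vectors whose first coordinates differ by $\|u^\times\|^2$.

*Proof:* Let $u=\sum_{\emptyset\ne\mathbf a\subset[N]}u_{\mathbf a}$ be the ANOVA decomposition over sources. Form a price vector by crediting each $\|u_{\mathbf a}\|^2$ to any one member of $\mathbf a$. (Sharing each component equally would give the Shapley attribution of variance studied by Owen [9].)

The prices add up to $\|u\|^2=v_n([N])$. If $t^{(\mathbf s)}$ is the Pitman estimator of the bundle $\mathbf s$, then $E[ut^{(\mathbf s)}]=1$, and therefore

$$\sum_{i\in\mathbf s}P_i\ge\|E(u\mid\text{sources in }\mathbf s)\|^2\ge\frac1{\|t^{(\mathbf s)}\|^2}=v_n(\mathbf s).$$

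So the vector is admissible. Now $u^\times$ is the sum of the $u_{\mathbf a}$ with $1\in\mathbf a$ and $|\mathbf a|\ge2$. We may credit all of these terms to source 1, or none of them. ∎

To bound $\|u^\times\|$ from below for arbitrary sources, we need the effect of one observation on the Pitman estimator.

*Lemma 8:* Let $X_*$ be an observation from source $i$ in a bundle, and let $t^-$ be the Pitman estimator based on the other observations. With $\delta=t-t^-$,

$$\|J\delta-\rho_i(X_*)\|\to0 .$$

*Proof:* We drop the index $i$, and mark quantities of the reduced sample with a minus sign. By independence, (14) and (17),

$$E[J\delta\rho(X_*)]=JR\,E[g\rho]\to I .$$

It therefore suffices to show that $\limsup J\|\delta\|\le\sqrt I$.

Let $\nu$ be the conditional law of $t^-$ given $\mathcal G^-$. It has mean zero; call its variance $\sigma^2$. By (18),

$$\sigma^2-1/J^-=E\big(t^-(t^--S^-/J^-)\mid\mathcal G^-\big)$$

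is $o(1/n)$ in $L^1$. Together with (8), this gives $J\sigma^2\to1$ in $L^2$.

By (4), $\delta=-E(t^-\mid\mathcal G^-,X_*-t^-)$. Given $\mathcal G^-$, the pair $(t^-,X_*-t^-)$ has law $\nu(dh)\,\psi_h(y)^2dy$. Put $p=\int\psi_h^2\,d\nu$ and $\bar\psi=\int\psi_h\,d\nu\le\sqrt p$. Then, with $0/0=0$,

$$\|\delta\|^2=E\int\frac1p\Big(\int h\psi_h^2\,d\nu\Big)^2dy .$$

Because $\nu$ is centered,

$$\frac1{\sqrt p}\int h\psi_h^2\,d\nu=\frac{2\bar\psi}{\sqrt p}\int h(\psi_h-\psi)\,d\nu+e_n,\qquad e_n=\frac1{\sqrt p}\int h(\psi_h-\bar\psi)^2d\nu .$$

The first term on the right has $L^2(dy)$ norm at most $2\|\psi'\|_2\,\sigma^2=\sqrt I\sigma^2$. It remains to prove that $n^2\int Ee_n(y)^2dy\to0$.

By Cauchy–Schwarz,

$$e_n^2\le\int h^2(\psi_h-\bar\psi)^2d\nu\cdot\frac{\int(\psi_h-\bar\psi)^2d\nu}{p}. \tag{20}$$

The function $M(y)=\sup_{h\ne0}|\psi_h(y)-\psi(y)|/|h|$ is in $L^2$, by the Hardy–Littlewood maximal theorem applied to $\psi'$. Since $|\psi_h-\bar\psi|\le M(|h|+\sigma)$, the first factor in (20) is at most $4M^2\int h^4d\nu$. The second factor is at most $1$. By (8), $n^2Ee_n(y)^2\le CM(y)^2$ for large $n$, so it is enough to prove convergence for almost every $y$.

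If $y\in U$ and $M(y)<\infty$, the second factor tends to zero in probability. The variables $n^2\int h^4d\nu$ are uniformly integrable for large $n$ by (8), so $n^2Ee_n(y)^2\to0$.

For almost every $y\notin U$ we have $\psi(y)=\psi'(y)=0$. As $\psi$ is bounded, $\psi_h(y)\le\epsilon|h|+C_{\epsilon,y}h^2$ for every $\epsilon>0$. By (8), the first factor then has expectation $o(n^{-2})$. ∎

*Proof of Theorem 2(b):* Relabel so that $i=1$, and write $f=f_1$ and $\rho=\rho_1$. By Lemma 7, it suffices to assume that $\|u^\times\|$ is bounded along a subsequence and deduce that $\psi_1\in H^2$.

Let $t$, $t_1$ and $t_0$ be the Pitman estimators based on all sources, on source 1, and on the other sources. Fix $a\in C_c^\infty(\mathbb R)$ with $Ea'=0$ under $f$. For $j$ in source 1, put

$$\alpha_j=a(X_j-t_1),\qquad A=\sum_j(\alpha_j-E\alpha_j).$$

We have $\sum_j\alpha_j=\sum_ja(X_j)-t_1\sum_ja'(X_j)+O(nt_1^2)$, and the last two terms are bounded in $L^2$ by (8). Hence $\|A\|^2=n\operatorname{var}a+o(n)$.

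The product $t_0A$ has conditional mean zero given source 1, and also given the other sources. Moreover, $(t_0-t)A$ is invariant. Therefore

$$E[u^\times t_0A]=E[ut_0A]=E[utA]=\frac nR\operatorname{cov}(t^2,\alpha_*),$$

where $X_*$ is any one observation from source 1. Since $\|t_0A\|=\|t_0\|\,\|A\|$ and $n/R\asymp J^2$, we get along the subsequence

$$\limsup J^2|\operatorname{cov}(t^2,\alpha_*)|\le C\|a\|, \tag{21}$$

with $C$ independent of $a$.

We now compute the limit on the left. Delete $X_*$, and write $t=t^-+\delta$ and $t_1=t_1^-+\delta_1$. The statistic $\delta(\alpha_*-E\alpha_*)$ is invariant, hence orthogonal to $t$. Thus

$$\operatorname{cov}(t^2,\alpha_*)=\operatorname{cov}\big((t^-)^2,\alpha_*\big)-\operatorname{cov}(\delta^2,\alpha_*).$$

By Lemma 8, $J^2\operatorname{cov}(\delta^2,\alpha_*)\to\operatorname{cov}(\rho^2,a)$.

For the other term, Lemma 8 for the bundle $\{1\}$ and the mean value theorem give

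$$\big\|nI_1\big(\alpha_*-a(X_*-t_1^-)\big)+\rho(X_*)a'(X_*)\big\|\to0 .$$

The variable $J(t^-)^2$ is bounded in $L^2$ and independent of $X_*$. So replacing $\alpha_*$ by $a(X_*-t_1^-)$ changes $J^2\operatorname{cov}((t^-)^2,\alpha_*)$ by $o(1)$. Integrating out $X_*$ turns $a(X_*-t_1^-)$ into

$$Ea+\tfrac12(t_1^-)^2Ea''+O(|t_1^-|^3).$$

By (18), $(\sqrt J\,t^-,\sqrt J\,t_1^-)$ tends in law to a centered normal pair with covariance $1$. By (8), the covariance of the squares tends to $2$. Altogether,

$$J^2\operatorname{cov}(t^2,\alpha_*)\to\Lambda(a):=Ea''-\operatorname{cov}(\rho^2,a).$$

By (21), the linear functional $\Lambda$ is bounded in the $L^2(f)$ norm on the kernel of $a\mapsto Ea'=E[\rho a]$. The latter functional is itself bounded, so $\Lambda$ is bounded on all of $C_c^\infty(\mathbb R)$. Hence $\Lambda(a)=E[a\zeta]$ for some $\zeta\in L^2(f)$. In the sense of distributions, this says

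$$f''=(\rho^2-I_1+\zeta)f .$$

The right side is integrable, so $f'$ is absolutely continuous. On $U_1$ we then have $\rho'=\rho^2-f''/f=I_1-\zeta\in L^2(f)$. Thus $\rho\in\mathcal A$, and Lemma 2 gives $\psi_1\in H^2$. ∎

*Proof of Theorem 3:* For identical sources, all the terms $u_{jk}$ of the grand bundle have the same norm. Of these, $(N-1)n^2$ join source 1 to another source and so are components of $u^\times$. That is at least a fraction $1/N$ of all pairs. Lemmas 4 and 7, with (3), give $W_n\ge c\operatorname{var}g'$. Also $\|\rho-g\|^2\le C\Phi(n)/n$, by (14) and (17). Lemma 2 now yields, for all large $n$ and all $m\ge1$,

$$W_n\ge c\,\Phi(m)-C\,\frac mn\,\Phi(n)-C. \tag{22}$$

(a) Take $m=\epsilon n$. For large $n$ we have $\Phi(m)\ge c\epsilon^\gamma\Phi(n)$, with $c$ independent of $\epsilon$. Since $\gamma<1$, a small fixed $\epsilon$ in (22) gives $W_n\ge c\Phi(n)$. The upper bounds follow from (2) and (17).

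(b) By a dyadic decomposition, $\Phi(n)=O(n^\gamma)$ is equivalent to

$$\int_{\omega\le|\xi|\le2\omega}|\hat\psi|^2=O(\omega^{2\gamma-4})\qquad(\omega\to\infty),$$

which is the Besov condition. It implies $\Gamma_n=O(n^\gamma)$ by (2) and (17).

Conversely, write $D_n=D_n(\{1\})$, so that $\Gamma_n=ND_n-D_{Nn}$. As $D_n=o(n)$, telescoping gives

$$D_n=\sum_{l\ge0}N^{-l-1}\Gamma_{N^ln}.$$

Thus $\Gamma_n=O(n^\gamma)$ implies $D_n=O(n^\gamma)$, and (15) gives $\Phi(n)=O(n^\gamma)$.

(c) Let $a_l=2^{-l^2}$ for $l\ge1$. Choose integers $\omega_l$, with $\omega_1\ge10$, growing so fast that $a_{l+1}\omega_{l+1}\ge2a_l\omega_l$ and $\varepsilon_{n_l}\le a_l^2/l^2$, where $n_l=l\omega_l^2$. Take $f=\psi^2$, with

$$\psi(x)\propto\Big(\frac{\sin x}{x}\Big)^2\Big(1+\sum_l\frac{a_l}{\omega_l}\cos\omega_lx\Big).$$

This function is nonnegative and $O(x^{-2})$, so $f$ has finite variance. The first factor has spectrum in $[-2,2]$, so the summands have disjoint spectra. Hence $\psi\in H^1$ and

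$$\Phi(n)\asymp1+\sum_la_l^2\min(\omega_l^2,n).$$

In particular $\Phi(\omega_l^2)\asymp\Phi(n_l)\asymp a_l^2\omega_l^2\to\infty$. Apply (22) with $m=\omega_l^2$ and $n=n_l$. For all large $l$ it gives

$$W_{n_l}\ge c\,a_l^2\omega_l^2=c\,a_l^2n_l/l\ge\varepsilon_{n_l}n_l.\qquad∎$$

## VIII. Discussion

One criticism recorded in [1] is that a price ought to represent marginal utility. Under our assumptions this holds asymptotically. Deleting one observation of source $i$ raises the risk from $R$ to $R^-=R+\|\delta\|^2$. By Lemma 8, the value lost is $\|\delta\|^2/(RR^-)\to I_i$. By (17) and (19), every admissible price per observation $P_i/n$ has the same limit.

We next compare the results with earlier work. Port and Stone [10] proved first-order efficiency of the Pitman estimator without smoothness assumptions, which in our setting is the statement $D_n=o(n)$ for one source. Kagan, Yu, Barron and Madiman [11] showed that $nR_n$ decreases to its limit. Theorem 1 gives the exact order of that convergence. It has the same form as the two-sided estimates for the central limit theorem in terms of truncated moments [12], with $|\hat\psi|^2$ playing the part of the distribution of the summands.

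For one smooth source, the value of $\kappa$ is classical. It equals

$$I\gamma_E^2+\frac{(E[\rho\rho'])^2}{2I^2},$$

where $\gamma_E$ is Efron's statistical curvature [13], whose role in the loss of information goes back to Fisher [14] and Rao. Risk expansions for Bayes estimators under additional smoothness and moment conditions were developed by Gusev [15] and Burnashev [16]. Losses of order $\sqrt n$ in the Laplace model are also classical [14], [17]. More recently, smoothed scores have been used to obtain finite-sample deviation bounds for location estimators [18].

These works give sufficient conditions, upper bounds, or results for particular families. The contributions here are the exact order for every non-Gaussian density in our class, the necessity and sufficiency of $\sqrt f\in H^2$ for a bounded deficit, and the corresponding dichotomy for prices.

Two questions remain. For distinct sources, Theorem 2(b) shows that one rough source makes $W_n$ diverge, but our lower bounds on its rate are for identical sources only. And when $\sqrt f\notin H^2$, we have determined the order of the deficit but not an asymptotic constant.
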